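\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{14}{14}\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}
\newenvironment{proof}[1][Proof]{\noindent {\sl #1\/}:\enspace}
{\hfill $\blacksquare$ \vspace{12pt}}
\newcommand{\step}[1]{\medskip\noindent{\sc Step #1.}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{{\bf {\Large Interim efficiency and ordinal Bayesian \\ incentive compatibility in random assignment}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of $n$ objects to $n$ agents whose preferences are drawn independently from a full-support prior known to the designer. We ask when ordinal Bayesian incentive compatibility (OBIC) can be combined with equal treatment of equals and {\em interim efficiency}, a strengthening of ordinal efficiency. With three agents this is possible at every prior. With $n\ge 4$ agents the answer depends on the prior. There is an open set of priors, containing the uniform prior, at each of which some anonymous mechanism is OBIC and interim efficient. For large $n$, this set takes up at least a fraction $1-6/n!$ of the simplex of priors. There is also an open set of priors, concentrated near a single preference, at which no mechanism has the three properties. Finally, for $n\ge3$ and at every full-support prior, some anonymous, ex-post efficient and OBIC mechanism is strictly better than random priority for every type.
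\end{abstract}

\newpage

\section{Introduction}

This paper asks whether a designer who knows the distribution of preferences can assign objects fairly, efficiently and truthfully. In dominant strategies she cannot. \citet{BM01} prove that, with four or more agents, strategy-proofness, ordinal efficiency and equal treatment of equals are inconsistent. \citet{DM22} replace strategy-proofness by {\em ordinal Bayesian incentive compatibility} (OBIC), and show that the conflict disappears under the uniform prior. Their proof rests on the symmetry of that prior, and they leave open what happens at other, generic, priors.

We take up this question with the efficiency notion that matches OBIC. An agent in a Bayesian model evaluates a mechanism by the lottery that she expects given her own preference. A mechanism is {\em interim efficient} if these lotteries cannot be improved, in the sense of stochastic dominance, for some type without a loss to another. This implies ordinal efficiency at every profile. It also excludes waste that becomes visible only when profiles are averaged. Throughout, preferences are independent and identically distributed with full support, and the mechanism may depend on the prior.

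We have results in both directions. First, the possibility at the uniform prior is not a knife-edge. For each $n\ge4$, there is an open set of priors around the uniform one at which some anonymous mechanism is exactly OBIC and interim efficient (Theorem \ref{th:open}). Close to the uniform prior, the mechanism can be chosen to minimize the sum of ranks at every profile. If it instead maximizes the number of first choices, and then minimizes the sum of ranks, the construction works for all but a fraction $6/n!$ of all priors when $n$ is large. The prior is used only to break ties. Two further possibility results hold at every full-support prior. With three agents, anonymity, OBIC and interim efficiency are always compatible (Theorem \ref{th:three}). With three or more agents, some anonymous, ex-post efficient and OBIC mechanism makes every type strictly better off than random priority does (Theorem \ref{th:rp}).

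Second, for each $n\ge4$ there is an open set of priors at which OBIC, interim efficiency and equal treatment of equals are inconsistent (Theorem \ref{th:imp}). This is a Bayesian counterpart of the theorem of \citet{BM01}. It has the same threshold of four agents, and it imposes incentive constraints at one known prior only. Any full-support prior enters this set once it is mixed with enough weight on a single preference.

Thus, for $n\ge 4$, neither possibility nor impossibility holds on a dense set of priors, although possibility prevails in volume as $n$ grows. The volume statement has a limitation: for large $n$, most priors in the simplex make all objects about equally popular. We do not classify the priors between our two open sets. Nor do we decide whether the weaker requirement of ordinal efficiency can be met at every prior.

\subsection{Related literature}

OBIC is due to \citet{dAP88}. In voting, \citet{MS04} find many OBIC rules under the uniform prior, but only dictatorships among deterministic unanimous rules under generic independent priors. \citet{Mishra16} obtains related results on restricted domains, and \citet{KR23} for a given random rule. In Theorem \ref{th:open} the lotteries vary with the prior, which is what allows the opposite conclusion.

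The closest paper is \citet{DM22}. They prove that neutral mechanisms satisfying elementary monotonicity, including the probabilistic serial mechanism, are OBIC under the uniform prior. They also give an impossibility result for a single mechanism that must be OBIC on a whole neighborhood of priors.\footnote{We do not use that result. With identical marginals, its polynomial argument controls only sums over rearrangements of the opponents' reports. This is enough for anonymous mechanisms, so the dependence on the prior in Theorem \ref{th:open} cannot be removed.} \citet{Feath11} studies mechanisms that maximize a sum of rank scores, and their incentives in symmetric low-information environments. \citet{Nikzad22} shows that the smallest average rank can be attained by a Bayesian incentive compatible mechanism under the uniform prior. Part (a) of Theorem \ref{th:open} extends this to an open set of priors, which need have no symmetry. \citet{Troyan22} studies a weaker, prior-free incentive property of rank minimization, and \citet{CK10} reconcile efficiency and incentives asymptotically when objects have many copies.

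Interim efficiency goes back to \citet{HM83}; we use its ordinal version, relative to all feasible mechanisms. Its description by supporting utilities is the interim analogue of a theorem of \citet{McL02}. In a general social choice model with a continuum of cardinal types, \citet{KK23} show that ex-ante efficiency and Bayesian incentive compatibility force dictatorship. The fixed point over welfare weights in Theorem \ref{th:three} follows a method used for envy-free allocation by \citet{Varian74} and \citet{CT21}.

Theorem \ref{th:rp} contrasts with what is known in dominant strategies. With as many objects as agents, random priority is the only strategy-proof and ex-post efficient mechanism that treats equals equally when $n\le4$ \citep{BM01,BH26}. It is undominated in this class when $n=5$ \citep{CP26}.

\section{Model}

{\bf Assignments.} The set of agents is $N=\{1,\ldots,n\}$, and $A$ is a set of $n$ objects. An {\bf assignment} is a bistochastic matrix $L=(L_{ia})$, whose row $L_i$ is the share vector of agent $i$. A {\bf matching} is an assignment with entries in $\{0,1\}$. Every assignment is a lottery over matchings. We write $\e_a$ for the share vector that gives $a$ with certainty.

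\medskip\noindent
{\bf Preferences.} Let $\mathcal P$ be the set of strict orderings of $A$, also called types. For $P\in\mathcal P$, the object of rank $k$ is $P(k)$, and the sets $S_k(P)=\{P(1),\ldots,P(k)\}$ are the {\bf top sets} of $P$. For share vectors $\pi,\pi'$, we write $\pi\succeq_P\pi'$ if $\pi$ gives every top set of $P$ at least as much probability as $\pi'$ does.

\medskip\noindent
{\bf Prior.} Preferences are drawn independently from a distribution $\mu$ on $\mathcal P$. A {\bf prior} always means such a distribution with $\mu(P)>0$ for all $P$. Open sets and volumes refer to the simplex of distributions on $\mathcal P$. The uniform prior is $\bar\mu$.

\medskip\noindent
{\bf Mechanisms.} A mechanism $Q$ selects an assignment $Q(\mathbf P)$ at each profile $\mathbf P\in\mathcal P^n$. It satisfies {\bf equal treatment of equals} if agents with the same report get the same share vector. It is {\bf anonymous} if permuting the reports permutes the share vectors in the same way; this implies equal treatment of equals. It is {\bf ex-post efficient} if each $Q(\mathbf P)$ is a lottery over Pareto efficient matchings. It is {\bf ordinally efficient} if there is no profile $\mathbf P$ and assignment $L\ne Q(\mathbf P)$ with $L_i\succeq_{P_i}Q_i(\mathbf P)$ for all $i$. {\bf Random priority} lets the agents choose one after another in a uniformly random order.

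\section{Incentive compatibility and interim efficiency}

Fix a prior $\mu$. The interim share vector of agent $i$ when she reports $P$ is
\[
q_i(P)=\sum_{P_{-i}}\Big(\prod_{j\ne i}\mu(P_j)\Big)Q_i(P,P_{-i}).
\]
Let $G_i(P,k)$ be the probability that $q_i(P)$ gives to $S_k(P)$. For anonymous mechanisms we drop the index $i$.

\begin{defn}
A mechanism is {\bf OBIC} at $\mu$ if $q_i(P)\succeq_P q_i(P')$ for all $i$, $P$ and $P'$.
\end{defn}

\begin{defn}
A mechanism is {\bf interim efficient} at $\mu$ if no mechanism has interim shares $q'\ne q$ with $q'_i(P)\succeq_P q_i(P)$ for all $i$ and $P$.
\end{defn}

An improvement at one profile is also an interim improvement, so interim efficiency implies ordinal efficiency.

Call a mechanism {\bf top-set invariant} if for each $i$ there is a set function $f_i$ with $G_i(P,k)=f_i(S_k(P))$ for all $P$ and $k$. Suppose that $a$ is immediately above $b$ in $P$, and that $P'$ is obtained by swapping them. Top-set invariance implies
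\begin{equation}\label{eq:swap}
q_i(P)-q_i(P')=\theta\,(\e_a-\e_b)\qquad\text{for some }\theta\in\mathbb R.
\end{equation}
The following lemma restates Proposition 1 of \citet{DM22}, which builds on \citet{MeS21}.

\begin{lemma}\label{lem:obic}
A mechanism is OBIC if and only if it is top-set invariant and $\theta\ge0$ in every instance of (\ref{eq:swap}).
\end{lemma}

\begin{proof}
Two types with a common top set can imitate each other, so OBIC gives them the same probability of that set. OBIC also gives $\theta\ge0$. Conversely, any report can be reached from the true preference $P$ by adjacent swaps, each of which reverses a pair that is still ordered as in $P$. Each such swap moves probability to an object that is worse under $P$.
\end{proof}

Call $Q$ {\bf utilitarian} if there are vectors $u_{i,P}\in\mathbb R^A$, strictly decreasing along $P$, such that $Q(\mathbf P)$ maximizes $\sum_i u_{i,P_i}\cdot L_i$ over assignments $L$ at every profile.

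\begin{prop}\label{prop:char}
A mechanism is interim efficient if and only if it is utilitarian. A utilitarian mechanism is OBIC if and only if it is top-set invariant.
\end{prop}

\begin{proof}
An interim improvement strictly raises the expected sum of utilities, so a utilitarian mechanism admits none. Conversely, the vectors $(G_i(P,k))_{i,P,k<n}$ generated by all mechanisms form a polytope. An undominated point of a polytope maximizes a linear function with strictly positive coefficients \citep{Iser74}. Let $\lambda_{i,P,k}$ be these coefficients, and put $u_{i,P}(P(k))=\sum_{l=k}^{n-1}\lambda_{i,P,l}/\mu(P)$. The linear function is then the expectation of $\sum_i u_{i,P_i}\cdot Q_i(\mathbf P)$. Every profile has positive probability, so $Q$ maximizes this sum at every profile.

Now let $Q$ be utilitarian and top-set invariant, and take $P,P'$ as in (\ref{eq:swap}). At $(P,P_{-i})$, the assignment $Q(P,P_{-i})$ gives at least the total utility of $Q(P',P_{-i})$, and the reverse holds at $(P',P_{-i})$. Adding these inequalities and averaging over $P_{-i}$ gives
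\[
0\le(u_{i,P}-u_{i,P'})\cdot(q_i(P)-q_i(P'))
=\theta\big[u_{i,P}(a)-u_{i,P}(b)+u_{i,P'}(b)-u_{i,P'}(a)\big].
\]
The bracket is positive, so $\theta\ge0$. Lemma \ref{lem:obic} completes the proof.
\end{proof}

\subsection{A motivating example}

Take three agents and the uniform prior. Random priority is then ordinally efficient, and gives an agent her first, second and third choices with probabilities $\frac1{108}(72,24,12)$. Suppose that we instead maximize the number of first choices, then minimize the sum of ranks, and break ties uniformly. The probabilities become $\frac1{108}(76,25,7)$. Every type gains, so ordinal efficiency can leave interim improvements unused.

By symmetry, the second rule is top-set invariant under the uniform prior. To see how invariance might be restored at another prior, take four agents. Let agents $1$ and $2$ report $abcd$ and $abdc$, and let the other two rank $c$ and $d$ first, respectively. There are two optimal matchings, which differ in who receives $a$ and who receives $b$. Biasing the coin between them transfers probability of the top set $\{a\}$ from one type to the other. It changes no other top-set probability, and the outcome stays optimal. We show next that there are enough such ties to meet all the invariance conditions at once.

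\section{Non-uniform priors and possibilities}

Given scores $v_1>\cdots>v_n$ for the ranks, a matching is {\bf $v$-optimal} if it maximizes the total score. A mechanism is $v$-optimal if it uses only such matchings. It is then utilitarian, and so interim efficient at every prior. We use two score vectors:
\[
v^R_k=n-k\ \text{ for all }k;\qquad\qquad v^F_1=n^2,\quad v^F_k=n-k\ \text{ for }k\ge2 .
\]
The first minimizes the sum of ranks. The second maximizes the number of first choices and, subject to this, minimizes the sum of ranks.

\begin{theorem}\label{th:open}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] At every prior in some open set containing $\bar\mu$, there is an anonymous, OBIC and $v^R$-optimal mechanism.
\item[(b)] At every prior in some open set $U_n$ containing $\bar\mu$, there is an anonymous, OBIC and $v^F$-optimal mechanism. For all sufficiently large $n$, the set $U_n$ has at least a fraction $1-6/n!$ of the volume of the simplex.
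\end{enumerate}
In both cases the mechanism is interim efficient and satisfies equal treatment of equals.
\end{theorem}

The proof needs two lemmas. The first turns trades between types into a mechanism. Suppose that a set of {\em permitted} matchings, and a lottery over it, are given at each profile, and that both respect renaming of the agents. Let $q^0$ be the resulting interim shares. Given that agents $1$ and $2$ report $P$ and $P'$, let $\rho(P,P',b,c)$ be the probability that agent $1$ receives $c$, agent $2$ receives $b$, and the matching remains permitted if they exchange. A {\bf trade plan} is a real function $\tau$ of such quadruples with $\tau(P,P',b,c)=-\tau(P',P,b,c)$.

\begin{lemma}\label{lem:trade}
If $\tau$ is a trade plan with $n\tau\le\rho$, then some anonymous mechanism uses only permitted matchings and has interim shares
\begin{equation}\label{eq:trade}
q(P)=q^0(P)+\sum_{P',b,c}\mu(P')\,\tau(P,P',b,c)\,(\e_b-\e_c).
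\end{equation}
\end{lemma}

\begin{proof}
Draw a matching from the given lottery, and draw an ordered pair $(i,j)$ of distinct agents uniformly. Suppose that $i$ holds $c$ and $j$ holds $b$. If the exchange is permitted and $\tau(P_i,P_j,b,c)>0$, carry it out with probability $n\tau/\rho$, evaluated at $(P_i,P_j,b,c)$. An agent of type $P$ is the first member of the pair with probability $1/n$. This contributes the terms of (\ref{eq:trade}) with $\tau>0$. She is the second member with probability $1/n$, and by antisymmetry this contributes the terms with $\tau<0$.
\end{proof}

The second lemma is linear algebra. Consider the vector space with basis $[b,c]_k$, where $b\ne c$ are objects and $1\le k\le n-1$. We call the following vectors {\bf moves}:
\begin{align}
&[b,c]_k-[b,c]_l && (k\neq l;\ k,l\ge2),\label{eq:m1}\\
&[b,x]_k+[x,c]_{k+1}-[b,y]_k-[y,c]_{k+1} && (b,c,x,y\text{ distinct};\ k\le n-2),\label{eq:m2}\\
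&V_S=\textstyle\sum_{b\in S,\,c\notin S}\,[b,c]_{|S|} && (|S|\in\{1,n-2,n-1\}).\label{eq:m3}
\end{align}
The {\bf cost} of a vector is the least sum of absolute coefficients with which it can be written as a linear combination of moves.

\begin{lemma}\label{lem:span}
If $n\ge4$, every vector $z$ has cost at most $31n\|z\|_1$.
\end{lemma}

\begin{proof}
It is enough to treat basis vectors. Write $[b,c]$ for $[b,c]_2$. By (\ref{eq:m1}), replacing $[b,c]_k$ by $[b,c]$ costs at most $1$ when $k\ge2$. Put
\[
I_c=\sum_{b\ne c}[b,c],\qquad O_b=\sum_{c\ne b}[b,c],\qquad W_{bc}=[b,c]+[c,b].
\]
The move $V_{A\setminus\{c\}}$ shows that $I_c$ costs at most $n$. The move $V_{A\setminus\{b,c\}}$ shows that $I_b+I_c-W_{bc}$ costs at most $2n$. Hence $W_{bc}$ costs at most $4n$, and $O_b=\sum_{c\ne b}W_{bc}-I_b$ costs at most $4n^2$. Adding $W_{by}+W_{yc}$ to (\ref{eq:m2}) with $k=2$ shows that the cycle $[b,x]+[x,c]+[c,y]+[y,b]$ costs at most $8n+3\le 9n$.

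Fix $b$ and $x$, and sum these cycles over the $(n-2)(n-3)$ choices of $(c,y)$. The sum equals
\[
n(n-3)[b,x]+(n-3)\big(O_x+I_b-2W_{bx}\big)+\sum_{\{c,y\}\subseteq A\setminus\{b,x\}}W_{cy}.
\]
So $[b,x]$ costs at most $9(n-2)+(4n+9)+2(n-2)=15n-13$, and every basis vector with $k\ge2$ costs at most $15n$.

By (\ref{eq:m2}) with $k=1$, each difference $[b,x]_1-[b,y]_1$ now costs at most $30n+1$. Finally, $[b,x]_1$ is the average of $V_{\{b\}}$ and the $n-2$ such differences with $y\notin\{b,x\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:open}]
Let $v$ be $v^R$ or $v^F$. Set $\kappa=(2n^3)^{-n}$ in the first case and $\kappa=1/(3n^46^n)$ in the second, and put $\delta=\kappa/(500n^9)$.

The permitted matchings are the $v$-optimal ones, and we start from the uniform lottery over them. Let $G^\mu(P,k)$ denote its top-set probabilities at $\mu$. This lottery treats objects symmetrically, so $G^{\bar\mu}(P,k)=g_k$ does not depend on $P$, as in \citet{DM22}. Call $\mu$ {\bf balanced} if
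\begin{enumerate}
\item[(i)] $|G^\mu(P,k)-g_k|<\delta$ for all $P$ and $k$; and
\item[(ii)] the probability that three given objects occupy three given ranks, in a given order, is always strictly between $1-\delta$ and $1+\delta$ times its value under $\bar\mu$.
\end{enumerate}
By summation, (ii) also holds for one or two objects. The balanced priors form an open set containing $\bar\mu$. Steps 1 to 3 construct the mechanism at a balanced prior, and Step 4 estimates the volume.

\step{1} We identify the available trades. Call $(P,P',b,c)$ {\em admissible} if, for some $d\in\{1,2\}$, the objects $b,c$ have ranks $k,k+d$ in $P$ and ranks $l,l+d$ in $P'$, where either $k=l=1$ or $k,l\ge2$. An exchange of $b$ and $c$ between these types preserves the total score. We claim that $\rho\ge\kappa$ on admissible quadruples.

Let agents $1$ and $2$ report $P$ and $P'$. Consider profiles at which the first choices of the other agents are the $n-2$ objects outside $\{b,c\}$. Let $M$ give these agents their first choices, give $c$ to agent $1$, and give $b$ to agent $2$.

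For $v^R$, require also that each of the other agents ranks $b$ second to last and $c$ last. Put a price of $0$ on $c$, $d$ on $b$, and $n-1$ on every other object. Score minus price is then $n-k-d\ge0$ for agent $1$ at both $b$ and $c$, and is at most $0$ elsewhere. The same holds for agent $2$, with $l$ in place of $k$. For each other agent it is $0$ at her first choice and at most $0$ elsewhere. Hence $M$ is optimal. By (ii), these profiles have probability at least $(n-2)!\,(2n^3)^{-(n-2)}$. At each of them $M$ is drawn with probability at least $1/n!$. Thus $\rho\ge\kappa$.

For $v^F$, impose the requirement on the last two ranks only on {\em rivals}, meaning those of the other agents whose first choice is $P(1)$ or $P'(1)$. There are at most two rivals. An optimal matching gives each object that somebody ranks first to an agent who ranks it first. If $k=l=1$, it follows that $M$ is one of exactly two optimal matchings. If $k,l\ge2$, then $b$ and $c$ go to two agents among $1$, $2$ and the rivals, and everybody else receives her first choice. So there are at most $12$ optimal matchings. With prices $d$ on $b$ and $0$ on $c$, each of agents $1$ and $2$ has the same nonnegative net score at the two objects, while a rival's net scores are at most $0$. So $M$ is optimal. Using (ii) and $n!\ge(n/e)^n$,
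\[
\rho\ \ge\ \frac{(n-2)!}{12\,(2n)^{n-4}(2n^3)^2}\ \ge\ \frac1{3n^4(2e)^n}\ \ge\ \kappa .
\]

\step{2} We remove the average errors. For a function $r(P,k)$, define
\[
\mathcal A r=\sum_P\sum_{k=1}^{n-1}\mu(P)\,r(P,k)\,[P(k),P(k+1)]_k .
\]
Its coefficient on $[b,c]_k$ is the $\mu$-weighted sum of $r(\cdot,k)$ over the class
\[
C(k,b,c)=\{P: P(k)=b,\ P(k+1)=c\}.
\]
The initial error is $r^0(P,k)=G^\mu(P,k)-g_k$, and (i) gives $\|\mathcal Ar^0\|_1\le n\delta$.

Each move (\ref{eq:m1}) or (\ref{eq:m2}) is produced by a trade plan. For (\ref{eq:m1}), let $B=C(k,b,c)$ and $B'=C(l,b,c)$. For (\ref{eq:m2}), let $B$ consist of the types with $b,x,c$ at ranks $k,k+1,k+2$, and let $B'$ be defined likewise with $y$ in place of $x$. Put
\[
\tau(P,P',b,c)=-\tau(P',P,b,c)=\frac1{\mu(B)\mu(B')}\qquad(P\in B,\ P'\in B'),
\]
and $\tau=0$ elsewhere. These quadruples are admissible, and $|\tau|\le4n^6$. In (\ref{eq:trade}), each type in $B$ gains $(\e_b-\e_c)/\mu(B)$ and each type in $B'$ loses $(\e_b-\e_c)/\mu(B')$. So each top-set probability changes by at most $2n^3$, and the image of the change under $\mathcal A$ is exactly the given move.

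The moves (\ref{eq:m3}) correspond to changes in the target for the probability of $S$. Let $m_S=n(n-1)$ if $|S|\in\{1,n-1\}$, and $m_S=n(n-1)(n-2)$ if $|S|=n-2$. Let $V^\mu_S$ be the image under $\mathcal A$ of the function that equals $m_S$ when $S_k(P)=S$ and $0$ otherwise. Each of its nonzero coefficients is a ratio of the kind appearing in (ii). Thus it has the same support as $V_S$, and $\|V^\mu_S-V_S\|_1\le2n\delta$.

Write a vector $z$ as in Lemma \ref{lem:span}, and replace each $V_S$ by $V^\mu_S$. The remainder has norm at most $62n^2\delta\|z\|_1\le\frac12\|z\|_1$. Repeating this on the remainders and summing, we write $z$ exactly in terms of (\ref{eq:m1}), (\ref{eq:m2}) and the $V_S^\mu$, with absolute coefficients summing to at most $62n\|z\|_1$.

Apply this to $z=-\mathcal Ar^0$. The absolute coefficients sum to at most $\Lambda=62n^2\delta$. Let $\tau^1$ be the corresponding combination of trade plans. Let $h(S)$ be $-m_S$ times the coefficient of $V^\mu_S$, with $h(S)=0$ for sets of other sizes. Define $r^1(P,k)$ as the top-set probability given by (\ref{eq:trade}) for $\tau^1$, minus the target $g_k+h(S_k(P))$. Then
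\[
\mathcal Ar^1=0,\qquad|\tau^1|\le4n^6\Lambda,\qquad|r^1|\le\delta+2n^3\Lambda\le3n^3\Lambda .
\]

\step{3} We remove the error of each type. For $P,P'$ in the same class $C=C(k,b,c)$, put
\[
\tau^2(P,P',b,c)=\frac{r^1(P',k)-r^1(P,k)}{\mu(C)},
\]
and let $\tau^2=0$ elsewhere. These quadruples are admissible, and $|\tau^2|\le12n^5\Lambda\le3n^6\Lambda$. As $b$ and $c$ are adjacent in $P$, the trades within $C$ affect only the $k$-th top set of $P$. As $\mathcal Ar^1=0$, they change its probability by exactly $-r^1(P,k)$.

The plan $\tau=\tau^1+\tau^2$ vanishes off admissible quadruples, and $n|\tau|\le7n^7\Lambda=434n^9\delta\le\kappa$. Step 1 and Lemma \ref{lem:trade} therefore give an anonymous $v$-optimal mechanism with
\[
G(P,k)=g_k+h(S_k(P))\qquad\text{for all }P\text{ and }k<n .
\]
It is top-set invariant, and so it is OBIC and interim efficient by Proposition \ref{prop:char}.

\step{4} Let $v=v^F$, let $U_n$ be the set of balanced priors, and put $m=n!$. A uniformly distributed point of the simplex is $\mu=X/\|X\|_1$, where the $X_P$ are independent exponential variables with mean one. Conditions (i) and (ii) involve at most $nm+n^6$ statistics $\Phi(\mu)$. Each is the expectation of a $[0,1]$-valued function of at most $n$ independent draws from $\mu$. As a polynomial on nonnegative vectors of norm at most one, $\Phi$ takes values in $[0,1]$ and is $n$-Lipschitz in $\|\cdot\|_1$.

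Let $\ell=2\ln m$, $Y_P=\min(X_P,\ell)$ and $\nu=Y/\max(\|Y\|_1,m/2)$. The union bound and Chebyshev's inequality give $\Pr(\nu\ne\mu)\le1/m+4/m$. Changing one $Y_P$ moves $\nu$ by at most $4\ell/m$, and so moves $\Phi(\nu)$ by at most $4n\ell/m$. The bounded differences inequality \citep{McD89} says that a function of $m$ independent variables, each of which can change it by at most $\gamma$, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(m\gamma^2))$. Hence
\[
\Pr\Big(|\Phi(\nu)-\mathbb E\Phi(\nu)|\ge\tfrac12m^{-1/3}\Big)\le2\exp\Big(-\frac{m^{1/3}}{32n^2\ell^2}\Big).
\]
Also $|\mathbb E\Phi(\nu)-\mathbb E\Phi(\mu)|\le5/m$. Two draws from the random prior coincide with probability $2/(m+1)$, and two draws from $\bar\mu$ with probability $1/m$. Given that all draws differ, they are uniformly distributed over distinct tuples in both cases. So $|\mathbb E\Phi(\mu)-\Phi(\bar\mu)|\le n^2/m$.

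For large $n$, it follows that all the statistics are within $m^{-1/3}$ of their values at $\bar\mu$, except with probability at most $6/m$. Since $\delta=1/(1500\,n^{13}6^n)$, we have $m^{-1/3}<\delta/n^3$ for large $n$, and such priors are balanced.
\end{proof}

\subsection{Three agents}

With three agents, no restriction on the prior is needed beyond full support. Here the utilities, and not only the tie-breaking, are adapted to the prior.

\begin{theorem}\label{th:three}
If $n=3$, then at every prior there is an anonymous, OBIC and interim efficient mechanism.
\end{theorem}

\begin{proof}
Each nonempty proper subset of $A=\{a,b,c\}$, say of size $k$, is a top set of exactly two types. Call them {\em partners at level $k$}. Consider weights $w(P,k)\ge0$, for $k=1,2$, such that the weights of partners at their common level add up to one. Let $u_P$ give the three objects, in the order of $P$, the values $w(P,1)+w(P,2)$, $w(P,2)$ and $0$.

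\step{1} To each $w$, associate the anonymous mechanisms that maximize the sum of these utilities at every profile. To each anonymous mechanism, associate the weights that minimize $\sum_{P,k}w(P,k)G(P,k)$. Both correspondences have nonempty convex values and closed graphs. By Kakutani's theorem there is a fixed point $(w,Q)$. For partners $P,P'$ at level $k$, it satisfies
\begin{equation}\label{eq:fp}
w(P,k)>0\quad\Longrightarrow\quad G(P,k)\le G(P',k).
\end{equation}
If all weights are positive, then $Q$ is utilitarian and top-set invariant, and Proposition \ref{prop:char} finishes the proof. We show that no weight can be zero.

Given the reports of an agent's two opponents, let $p_x$ be the fall in their maximal total utility when object $x$ is removed. The vector $p$ does not depend on her report. If she reports $P$, she receives only objects that maximize $u_P(x)-p_x$.

\step{2} We show that if one weight of a type is $0$, then its other weight is $1$. Suppose first that $w(abc,1)=0$ and $w(abc,2)<1$. Then $w(acb,1)=1$. The utility advantage of $a$ over each other object is below $1$ for $abc$ and at least $1$ for $acb$. So against any opponents at which $abc$ receives $a$ with positive probability, $acb$ receives it surely. Against $(abc,abc)$, these probabilities are $1/3$ and $1$. Thus $G(acb,1)>G(abc,1)$, contrary to (\ref{eq:fp}).

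Suppose next that $w(bac,2)=0$ and $w(bac,1)<1$. Then $w(abc,2)=1$. In the same way, whenever $abc$ receives $c$ with positive probability, $bac$ receives it surely, and against $(abc,abc)$ the probabilities are $1/3$ and $1$. Thus $G(abc,2)>G(bac,2)$, again contrary to (\ref{eq:fp}). Renaming the objects covers all other cases.

\step{3} The partner relation arranges the six types in a cycle, and by Step 2 a zero weight propagates around it. After renaming the objects, the {\em even} types $abc,bca,cab$ have weights $(0,1)$, and the {\em odd} types $bac,cba,acb$ have weights $(1,0)$. Adding the six inequalities (\ref{eq:fp}) gives
\begin{equation}\label{eq:second}
\sum_{P\text{ even}}\big[G(P,2)-G(P,1)\big]\le\sum_{P\text{ odd}}\big[G(P,2)-G(P,1)\big].
\end{equation}
Each bracket is the probability of a second choice.

All utilities are now $0$ or $1$, so $p\in\{0,1\}^A$. Let $x\to y$ be an edge of the cycle $a\to b\to c\to a$. If $p_x>p_y$, the even type that begins with $xy$ surely receives its second choice. The odd type that begins with $yx$ can receive its second choice only if $p_x<p_y$. Around the cycle, $p$ falls as often as it rises. So, against any opponents, the even types have at least as much total probability of a second choice as the odd types.

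Against $(abc,abc)$ we have $p=(1,1,0)$. Type $abc$ then receives $b$ with probability $1/3$, although $p$ does not fall on $a\to b$. The comparison is therefore strict at these opponents, which contradicts (\ref{eq:second}).
\end{proof}

\subsection{Random priority and OBIC}

Lemma \ref{lem:trade} also shows that knowing the prior is always of some value relative to random priority, even where interim efficiency is out of reach.

\begin{theorem}\label{th:rp}
Let $n\ge3$. At every prior there is an anonymous, ex-post efficient and OBIC mechanism under which $G(P,k)$ is strictly larger than under random priority, for every $P$ and every $k<n$.
\end{theorem}

\begin{proof}
Let the permitted matchings be the Pareto efficient ones, and start from random priority. If $P$ and $P'$ both rank $b$ above $c$, then $\rho(P,P',b,c)>0$. Indeed, the other agents may come first and take exactly the objects outside $\{b,c\}$, after which agents $1$ and $2$ may come in either order. Let $\mathcal D$ be the linear space of changes $(d(P))_P$ in interim shares that (\ref{eq:trade}) associates with trade plans supported on such quadruples. By Lemma \ref{lem:trade}, every small enough multiple of an element of $\mathcal D$ can be realized.

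\step{1} We show that $\mathcal D$ contains every $d$ for which each $d(P)$ sums to zero and $\sum_P\mu(P)d(P)=0$. Suppose that vectors $u_P$ satisfy $\sum_P\mu(P)\,u_P\cdot d(P)=0$ on $\mathcal D$. Considering a single trade shows that $u_P(b)-u_P(c)$ has a common value $\lambda(b,c)$ for all $P$ ranking $b$ above $c$. For distinct $b,x,c$ we obtain $\lambda(b,c)=\lambda(b,x)+\lambda(x,c)$. Exchanging the roles of $x$ and $c$ gives $\lambda(x,c)=-\lambda(c,x)$. Hence $\lambda(b,c)=p_b-p_c$ for some $p$, and each $u_P$ equals $p$ plus a constant. Such vectors annihilate every $d$ of the stated form, which proves the claim.

\step{2} For each nonempty $S\subsetneq A$, put
\[
z_S=\sum_{P:\,S_{|S|}(P)=S}\mu(P)\big(\e_{P(|S|)}-\e_{P(|S|+1)}\big).
\]
If $p\in\mathbb R^A$ is constant, then $p\cdot z_S=0$ for all $S$. Otherwise $p\cdot z_S<0$ when $S$ is the set of minimizers of $p$. So no $p$ makes all these products nonnegative and one of them positive. By Stiemke's theorem of the alternative, there are numbers $h(S)>0$ with $\sum_Sh(S)z_S=0$. By Step 1,
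\[
d(P)=\sum_{k<n}h(S_k(P))\big(\e_{P(k)}-\e_{P(k+1)}\big)
\]
defines an element of $\mathcal D$. Realizing $td$ for small $t>0$ raises $G(P,k)$ by $t\,h(S_k(P))$ and preserves top-set invariance.

Under random priority, each $\theta$ in (\ref{eq:swap}) is strictly positive. Lowering $a$ never helps the agent to obtain it, and with positive probability her predecessors take exactly the objects that $P$ ranks above $a$. So each $\theta$ stays positive for small $t$, and Lemma \ref{lem:obic} applies.
\end{proof}

\section{Concentrated priors and impossibility}

Theorem \ref{th:three} does not extend to four or more agents. Label the objects $a_1,\ldots,a_n$ in any way, and let
\[
P^\circ=a_1\,a_2\,a_3\cdots a_n,\qquad\qquad P^*=a_2\,a_1\,a_n\,a_3\cdots a_{n-1}.
\]
For $n=4$, these are the two preferences with which \citet{BM01} show that random priority is not ordinally efficient.

\begin{theorem}\label{th:imp}
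Let $n\ge4$, let $\mu$ be a prior, and put $\epsilon=1-\mu(P^\circ)$. Suppose that
\begin{equation}\label{eq:bad}
\epsilon<\frac1{2n^2}\qquad\text{and}\qquad\mu(P^*)^2>(n-1)(n-2)(n-3)\,\epsilon^3 .
\end{equation}
Then no mechanism satisfying equal treatment of equals is both OBIC and interim efficient at $\mu$.
\end{theorem}

Condition (\ref{eq:bad}) defines an open set. Given any prior $\nu$, it holds for the mixture that puts weight $1-t$ on $P^\circ$ and weight $t$ on $\nu$, for all small $t>0$. For $n=4$, it holds whenever $\mu(abcd)=0.97$ and $\mu(badc)=0.02$.

The idea is that the utilities of the common type act as prices. At these prices $P^*$ demands only two objects, so two opponents of the same type can force it to take something else. But OBIC ties its shares of the remaining objects to those of types that demand at least three objects, and it takes three unusual opponents to displace such a type.

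\medskip
\begin{proof}
Suppose that $Q$ has all three properties. Take utilities $u_{i,P}$ and set functions $f_i$ from Proposition \ref{prop:char}, with $f_i(\emptyset)=0$. Each $f_i$ is nondecreasing, because two nested sets are top sets of a common preference. Let $\eta=(n-1)\epsilon$, which bounds the probability that some opponent of a given agent has a type other than $P^\circ$. By (\ref{eq:bad}), $\eta<1/(2n+1)$. When everybody reports $P^\circ$, all shares equal $1/n$. Therefore
\begin{equation}\label{eq:fair}
q_{ia}(P^\circ)\ge\frac{1-\eta}{n}>2\eta\qquad\text{for all }i\text{ and }a.
\end{equation}

\step{1} At the unanimous profile, any two agents can exchange small shares of any two objects in either direction. By optimality, the vectors $u_{i,P^\circ}$ differ across agents only by constants. Let $p=u_{1,P^\circ}$, so that $p(a_1)>\cdots>p(a_n)$. Define the demand set $D_i(P)$ as the set of maximizers of $u_{i,P}-p$.

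Suppose that, at some profile, agent $i$ reports $P$ and has a positive share of an object outside $D_i(P)$. Then no opponent reporting $P^\circ$ has a positive share of an object in $D_i(P)$, since an exchange between the two would raise total utility. Agent $i$ holds less than one unit of the objects in $D_i(P)$. So at least $|D_i(P)|$ opponents have types other than $P^\circ$. With $\beta=\binom{n-1}{3}\epsilon^3$, we conclude that
\begin{equation}\label{eq:demand}
\sum_{a\notin D_i(P)}q_{ia}(P)\le\eta\ \text{ always},\qquad
\sum_{a\notin D_i(P)}q_{ia}(P)\le\beta\ \text{ if }|D_i(P)|\ge3 .
\end{equation}

\step{2} Call $a_k$ a {\em record} of $P$ if every object that $P$ ranks above it has an index below $k$. We show that $D_i(P)$ is exactly the set of records of $P$. An object that is not a record is ranked below a cheaper object, so it is not demanded.

Conversely, let $a_k$ be a record, let $U$ be the set of objects above it in $P$, and write $T_j=\{a_1,\ldots,a_j\}$. Then $U\subseteq T_{k-1}$. Consider a preference that lists $U$ first, then $a_k$, and then $T_{k-1}\setminus U$. No object of $T_{k-1}\setminus U$ is one of its records. So (\ref{eq:demand}) gives $f_i(T_k)-f_i(U\cup\{a_k\})\le\eta$. Using (\ref{eq:fair}),
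\[
q_{ia_k}(P)=f_i(U\cup\{a_k\})-f_i(U)\ge f_i(T_k)-\eta-f_i(T_{k-1})=q_{ia_k}(P^\circ)-\eta>\eta .
\]
By (\ref{eq:demand}), $a_k\in D_i(P)$.

\step{3} The preference $a_2a_1a_3\cdots a_n$ has $n-1\ge3$ records, and $a_1$ is not among them. The preference $a_1a_2a_na_3\cdots a_{n-1}$ has exactly the records $a_1,a_2,a_n$. By (\ref{eq:demand}),
\[
f_i(\{a_1,a_2\})-f_i(\{a_2\})\le\beta,\qquad\qquad 1-f_i(\{a_1,a_2,a_n\})\le\beta .
\]
The two left-hand sides add up to the probability that agent $i$, reporting $P^*$, receives an object outside $\{a_2,a_n\}$. So this probability is at most $2\beta$.

Whenever agents $1$, $2$ and $3$ all report $P^*$, they hold at least one unit outside $\{a_2,a_n\}$ between them. Each of them assigns probability $\mu(P^*)^2$ to the event that the other two have type $P^*$, and they share the same beliefs about the remaining agents. Summing over the three agents,
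\[
\mu(P^*)^2\le6\beta=(n-1)(n-2)(n-3)\,\epsilon^3,
\]
which contradicts (\ref{eq:bad}).
\end{proof}

The proof needs little fairness. It goes through whenever $q_{ia}(P^\circ)>2\eta$ for all $i$ and $a$, since this already makes every share at the unanimous profile positive. In particular, equal treatment of equals can be replaced by the requirement that $q_i(P^\circ)$ be the same for all agents, because $\sum_iq_{ia}(P^\circ)\ge1-\eta$. Some fairness condition is necessary: a serial dictatorship is OBIC and interim efficient at every prior.

\end{document}
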